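# A Sharp Evaporation Threshold for the Ant System on Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ant-system algorithm ANT-PI of Chang, Gutjahr, Yang, and Park solves a discounted Markov Decision Process (MDP) with probability close to 1 if its evaporation factor is small enough or its colony large enough. We ask how small the evaporation factor has to be. For $N$ states and at most $m=N^{o(1)}$ actions per state, there is a sharp threshold at
$$\mu^*=\frac{\ln N}{N(m-1)}.$$
Below $(1-\epsilon)\mu^*$, even a single ant converges to an optimal policy of every MDP, at every discount factor, with probability $1-e^{-\Omega(N)}$. Between $(1+\epsilon)\mu^*$ and $1-\epsilon$, there are MDPs on which even $e^{o(\sqrt N)}$ ants, with probability tending to 1, never find an optimal policy. The earlier guarantee needs an exponentially small evaporation factor or an exponentially large colony.

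**Keywords:** Ant system, Markov decision process, policy switching, evaporation factor, premature convergence

## 1 Introduction

An ant system [5] samples solutions from a distribution stored as *pheromone* and moves that distribution toward the good samples. The size of each move is the *evaporation factor* $\mu$. If $\mu$ is too large, the pheromone can settle on a poor solution forever. Gutjahr [6] [8] proved that, for an elitist ant system, this risk can be made arbitrarily small by decreasing $\mu$ or by increasing the number $n$ of ants.

Chang, Gutjahr, Yang, and Park [2] carried this result over to Markov Decision Processes (MDPs). Their algorithm, ANT-PI, combines the sampled policies into an *elite* policy by policy switching [1], and rewards an ant only if it does at least as well as the elite. The convergence proof follows the probability of the single optimal policy. That probability is exponentially small at the start, so the proof gives a useful bound only when $n/\mu$ is exponential in the number of states. The authors close by suggesting that a moderate number of ants may suffice.

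In this paper, we determine how small $\mu$ must be for ANT-PI to be reliable on all MDPs of a given size. With $N$ states and at most $m=N^{o(1)}$ actions per state, the worst-case failure probability jumps from exponentially small to nearly 1 at $\mu^*=\ln N/(N(m-1))$ (Theorem 4.2). The threshold is the same for one ant as for $e^{o(\sqrt N)}$ ants. Thus the suggestion of [2] is correct for slow evaporation, and false in the worst case for any fixed $\mu\in(0,1)$. We also give an explicit bound for all $N$ and $m$. The factor $\ln N$ comes from the large initial supply of pheromone in [2]. If the initial pheromone sums to 1, as in [6], the threshold has order $1/N$ for fixed $m$.

Earlier work treats related questions. Convergence with probability 1 can be obtained by changing the algorithm, with lower bounds on the pheromone or with time-dependent evaporation [7] [13]; see [9] for recent running-time bounds. Costa et al. [3] give an analogue of Gutjahr's theorem for the cross-entropy method. Phase transitions in the evaporation factor are known for the running time of a single-ant algorithm with pheromone bounds on particular benchmark functions [10] [4]. To our knowledge, no inverse-polynomial constant evaporation factor was known to suffice for the whole class of MDPs. For arbitrary objective functions none does, because of genetic drift [12].

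Loosely speaking, we count only the iterations in which the pheromone changes. In each of them an ant is drawn from the set of policies that are at least as good as the elite, and this set shrinks geometrically. The idea comes from pure adaptive search [14]. There are two obstacles to using it here: the sampling distribution moves, and ties with the elite change the pheromone without making progress. We handle the first by normalizing with the product of all pheromone values. We handle the second with policy improvement and policy switching.

Section 2 describes the model and the algorithm. Section 3 proves convergence under slow evaporation. Section 4 constructs MDPs on which faster evaporation fails, and derives the threshold. Section 5 draws a consequence for the running time, and Section 6 lists what remains open.

## 2 Background

### 2.1 Markov decision processes

Consider an MDP with a set $X$ of $N$ states, admissible action sets $A(x)$ of size at most $m$, where $m\ge2$, transition probabilities $P(y|x,a)$, costs $C(x,a)$, and discount factor $\gamma\in(0,1)$. Let $\Pi=\prod_x A(x)$ be the set of stationary deterministic policies. The value of $\pi\in\Pi$ is the unique solution of
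$$V^\pi(x)=C(x,\pi(x))+\gamma\sum_y P(y|x,\pi(x))V^\pi(y),\qquad x\in X .$$
The objective is $J^\pi=\sum_x\delta(x)V^\pi(x)$, with minimum $J^*$. **We assume throughout that the distribution $\delta$ is positive on $X$.** Then $J^\pi=J^*$ if and only if $\pi(x)$ attains the minimum in Bellman's optimality equation at every $x$ [11].

We use two known facts. Inequalities between value functions are statewise.

**Theorem 2.1**

1. *(Policy improvement [11].) If $\pi$ is not optimal, some pair $(x,a)$ satisfies $C(x,a)+\gamma\sum_yP(y|x,a)V^\pi(y)<V^\pi(x)$. For any such pair, changing $\pi(x)$ to $a$ strictly decreases $J^\pi$.*
2. *(Policy switching [1]; Theorem 3.1 of [2].) Let $\emptyset\ne\Delta\subseteq\Pi$. Suppose that, at each $x$, the policy $\bar\pi$ takes the action of some $\pi\in\Delta$ minimizing $V^\pi(x)$. Then $V^{\bar\pi}\le V^\pi$ for all $\pi\in\Delta$.*

### 2.2 The ANT-PI algorithm

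Figure 1 restates ANT-PI, without its optional visibility values. We make the total initial pheromone $w\ge1$ a parameter. The algorithm of [2] is the case $w=N$.

> **Initialization:** Choose $n\ge1$, $\mu\in(0,1)$, and $\pi_0^e\in\Pi$. Set $h_0=\infty$ and $\tau(x,a)=w/(N|A(x)|)$.
>
> **Repeat** for $t=1,2,\dots$:
>
> - **Walks.** Draw independent policies $\pi^1,\dots,\pi^n$ from the product distribution $\rho$ with marginals $\rho(x,a)=\tau(x,a)/\sum_{a'}\tau(x,a')$.
> - **Pheromone.** Ant $i$ is *rewarded* if $J^{\pi^i}\le h_{t-1}$. Give each rewarded ant a weight $\varphi_i>0$, and the others $\varphi_i=0$. If some ant is rewarded, set
> $$\tau(x,a)\leftarrow(1-\mu)\tau(x,a)+\frac{\mu}{N}\cdot\frac{\sum_i\varphi_i\mathbf 1\{\pi^i(x)=a\}}{\sum_i\varphi_i}.$$
> - **Elite.** Obtain $\pi_t^e$ by policy switching on $\{\pi^e_{t-1},\pi^1,\dots,\pi^n\}$, and set $h_t=J^{\pi_t^e}$.

Figure 1: ANT-PI with total initial pheromone $w$

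Our results hold for every choice of the weights $\varphi_i$ and every way of breaking ties in policy switching.

An iteration in which some ant is rewarded is called an *update*. After $k$ updates, put
$$u(x,a)=\frac{N|A(x)|}{w(1-\mu)^k}\,\tau(x,a),\qquad b_k=\frac{(1-\mu)^{-k}-1}{w}.$$
Each $u(x,a)$ starts at 1 and never decreases. The $k$th update adds $|A(x)|(b_k-b_{k-1})$ to $\sum_au(x,a)$. Hence, after $k$ updates,
$$\sum_a u(x,a)=|A(x)|(1+b_k),\qquad 1\le u(x,a)\le1+mb_k,\qquad \rho(x,a)=\frac{u(x,a)}{|A(x)|(1+b_k)}.\tag{1}$$
The $k$th update raises any $\rho(x,a)$ by at most $(b_k-b_{k-1})/(1+b_k)\le\mu$.

A run *fails* if its elite policy is never optimal. The next lemma identifies this with failure to converge in the sense of [2].

**Lemma 2.1** *Almost surely there are infinitely many updates. The probability that a fixed ant draws an optimal policy in iteration $t$ tends to $1-\Pr(\text{failure})$ as $t\to\infty$.*

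**Proof:** Between updates $\rho$ is constant and positive, and an optimal policy is always rewarded. This gives the first claim. In a failing run no ant is ever optimal. In any other run, only optimal policies are rewarded from some time on. The values $u(x,a)$ of the non-optimal actions then stay constant while $b_k\to\infty$, so their probabilities tend to 0 by (1). ∎

## 3 Slow Evaporation

For $S\subseteq\Pi$, define the weight $W(S)=\sum_{\pi\in S}\prod_xu(x,\pi(x))$. By (1), $W$ is proportional to $\rho$, and every policy has weight at least 1. We abbreviate $W(\{\pi:J^\pi\le h\})$ to $W(J\le h)$, and similarly for $W(J<h)$.

### 3.1 Ties with the elite policy

An ant can tie with the elite in two ways: it has the same value function, or only the same average value. Ties of the first kind cannot be much more likely than improvements. Ties of the second kind are broken by policy switching.

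**Lemma 3.1** *Suppose $\rho(x,a)\ge p>0$ for all $(x,a)$. Let $e$ be a non-optimal policy and $F=\{\pi:V^\pi=V^e\}$. Then:*

1. $W(F)\le\frac{1-p}{p}\,W(J<J^e)$.
2. *If $J^\pi=J^e$ and $\pi\notin F$, then policy switching on any set containing $e$ and $\pi$ gives a policy $\bar\pi$ with $J^{\bar\pi}<J^e$.*

**Proof:** Take an improving pair $(x,a)$ for $e$. Whether a pair is improving depends only on the value function, so $(x,a)$ is improving for every member of $F$. In particular, no member of $F$ uses $a$ at $x$. Let $F'$ be the set obtained from $F$ by changing the action at $x$ to $a$. Then $F'\subseteq\{J<J^e\}$. Since $\rho$ is a product distribution,
$$\rho(F)\le\frac{1-\rho(x,a)}{\rho(x,a)}\,\rho(F'),$$
which proves the first claim.

For the second, $V^\pi\ne V^e$ and $J^\pi=J^e$ imply that $V^\pi(y)<V^e(y)$ for some $y$. By Theorem 2.1, $V^{\bar\pi}\le V^e$, with strict inequality at $y$. ∎

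### 3.2 Progress in one update

Fix $p\in(0,\frac12]$ and $\alpha>0$, and define
$$G(h)=\min\Big\{W(J\le h),\ \frac{W(J<h)}{p}\Big\},\qquad\theta=\frac{1-p}{1-p^{1+\alpha}}.$$
The function $G$ is nondecreasing. It satisfies $G(J^*)=0$, $G(h)\ge1$ for $h>J^*$, and $G(\infty)=W(\Pi)$.

By convexity, $(1-q^{1+\alpha})/(1-q)$ increases to $1+\alpha$ as $q$ increases to 1. Therefore
$$\theta\ge\frac1{1+\alpha},\qquad 1-q+\theta q^{1+\alpha}\le\theta\quad\text{for }p\le q\le1,\tag{2}$$
with equality in the second inequality at $q=p$. Also $p^\alpha\le\theta$, because
$$(1-p^{1+\alpha})(\theta-p^\alpha)=(1-p^\alpha)(1-p-p^{1+\alpha})\ge0 .$$

**Lemma 3.2** *Suppose that $\rho(x,a)\ge p$ for all $(x,a)$ at the start of iteration $t$, and let $G$ be computed from the weights at that moment. Conditionally on the past and on the event that iteration $t$ is an update,*
$$E\big[G(h_t)^\alpha\big]\le\theta\,G(h_{t-1})^\alpha .$$

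**Proof:** We first show that, for $\pi$ drawn from $\rho$ and every $h\in[J^*,\infty]$,
$$E\big[G(J^\pi)^\alpha\mid J^\pi\le h\big]\le\theta\,W(J\le h)^\alpha.\tag{3}$$
It suffices to use induction over the finitely many values $h$ taken by $J$. For $h=J^*$ the left side is 0. For a larger value, put $q=W(J<h)/W(J\le h)$. By the induction hypothesis, the left side of (3) divided by $W(J\le h)^\alpha$ is at most
$$(1-q)\min\{1,q/p\}^\alpha+\theta q^{1+\alpha}.$$
If $q\ge p$, this is at most $\theta$ by (2). If $q=sp$ with $s<1$, the equality case of (2) turns it into $s^\alpha(1-(1-\theta)s)$. This expression is nondecreasing for $s\in[0,1]$, since $\theta\ge1/(1+\alpha)$, and equals $\theta$ at $s=1$. So (3) holds.

Now let $h=h_{t-1}$. We may assume $h>J^*$, as otherwise both sides of the claim vanish. The policy $\pi$ of the rewarded ant with the smallest index has distribution $\rho(\cdot\mid J\le h)$, and $h_t\le J^\pi$. Define $q$ as above. If $q\ge p$, which includes the case $h=\infty$, then $G(h)=W(J\le h)$ and (3) proves the claim.

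Suppose instead that $q=sp$ with $s<1$, so that $W(J<h)=pG(h)$. Apply Lemma 3.1 with $e=\pi^e_{t-1}$, and consider the ratio $G(h_t)^\alpha/G(h)^\alpha$.

- With probability $f\le s(1-p)$, we have $\pi\in F$. The ratio is at most 1.
- With probability $1-q-f$, we have $J^\pi=h$ and $\pi\notin F$. Then $h_t<h$, so $G(h_t)\le W(J<h)$ and the ratio is at most $p^\alpha$.
- With probability $q$, we have $J^\pi<h$. By (3), the conditional mean of the ratio is at most $\theta p^\alpha$.

The resulting bound increases with $f$. Taking $f=s(1-p)$, the mean ratio is at most
$$s(1-p+\theta p^{1+\alpha})+(1-s)p^\alpha=s\theta+(1-s)p^\alpha\le\theta .\qquad∎$$

### 3.3 Convergence

The following bound does not involve the costs, the transition probabilities, the discount factor, or the number of ants. The optimal policy need not be unique.

**Theorem 3.1** *Let $K\ge1$ be an integer, $\alpha>0$, and $0<p\le 1/(m(1+b_K))$. The probability that the elite policy is not optimal after the $K$th update, and hence the failure probability, is at most*
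$$\big(m(1+b_K)^m\big)^{\alpha N}\left(\frac{1-p}{1-p^{1+\alpha}}\right)^{K}.\tag{4}$$

**Proof:** Let $R=\prod_{x,a}u(x,a)$. For each policy $\pi$,
$$\frac{W(\{\pi\})}{R}=\prod_x\ \prod_{a\ne\pi(x)}\frac1{u(x,a)}$$
never increases during a run. Hence $G(h)/R$ never increases, for each fixed $h$.

Use a subscript $t$ for quantities at the end of iteration $t$, let $k_t$ be the number of updates so far, and set
$$M_t=\theta^{-k_t}\big(G_t(h_t)/R_t\big)^\alpha .$$
An iteration that is not an update cannot increase $M_t$, because $h_t\le h_{t-1}$. In an update, $G_t(h_t)/R_t\le G_{t-1}(h_t)/R_{t-1}$. Up to the $K$th update, (1) gives $\rho(x,a)\ge p$, so Lemma 3.2 applies. Thus $M_t$, stopped at the $K$th update, is a nonnegative supermartingale, with $M_0=|\Pi|^\alpha\le m^{\alpha N}$.

At the $K$th update, (1) and the arithmetic-geometric mean inequality give $R\le(1+b_K)^{mN}$. If the elite is not optimal at that time, then $G_t(h_t)\ge1$, so $M_t\ge\theta^{-K}(1+b_K)^{-\alpha mN}$. Optional stopping and Markov's inequality yield (4). ∎

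**Corollary 3.1** *Let $\xi\in(0,1)$ and $K=\lceil4mN+2m\ln(1/\xi)\rceil$. If*
$$\ln\frac1{1-\mu}\le\frac{\ln(1+w/m)}{K},$$
*then the failure probability is at most $\xi$. In particular, it is at most $e^{-N}$ whenever $\mu\le1/(10m^2N)$.*

**Proof:** The hypothesis says that $b_K\le1/m$. Take $p=1/(m+1)$ and $\alpha=1/\ln(m+1)$. The first factor of (4) is at most $(em)^{\alpha N}\le e^{2N}$. Moreover, $1/\theta=1+(1-e^{-1})/m\ge e^{1/(2m)}$ for $m\ge2$. So (4) is at most $e^{2N-K/(2m)}\le\xi$. For the last claim, take $K=6mN$ and use $\ln(1+w/m)\ge0.8/m$ and $-\ln(1-\mu)\le1.1\mu$. ∎

Some structure of the objective is needed for such a bound, as the following standard drift argument shows (cf. [12]). Take $n=w=1$ and $m=2$. Replace $J$ by a function that is constant except at one optimal point, and let the elite be the best point seen. Until the optimum is drawn, the run coincides with a run on a constant function, in which every ant is rewarded. In that run, the mean of $\rho(x,1)\rho(x,2)$ shrinks by a factor $1-\mu^2$ per iteration. Two consecutive ants differ at $x$ with probability at most twice this mean. The expected number of distinct points ever drawn is therefore at most $1+N/(2\mu^2)$. By symmetry, the optimum is found with probability at most $2^{-N}(1+N/(2\mu^2))$.

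## 4 Fast Evaporation

We construct an MDP with two parts. A *clock*, modeled on the LeadingOnes benchmark function (see [4]), uses up nearly $N(m-1)$ updates. A *trap* then requires actions that no rewarded ant was allowed to take while the clock was running.

### 4.1 Construction

Fix $\eta\in(0,\frac1{10})$. For large $N$, put $L=N-2$, $d=\lfloor\eta N\rfloor$, and $c=L-d$. The states are a hub $0$, clock states $1,\dots,c$, trap states $c+1,\dots,L$, and an absorbing sink with one action of cost 0. Let
$$g_1=-N,\qquad g_i=0\ \ (1<i\le c),\qquad g_i=1\ \ (c<i\le L),$$
and let $\nu$ be the distribution on $\{1,\dots,L\}$ with $\nu_i$ proportional to $(N+1)^i$.

- At a state $i\in\{1,\dots,L\}$, action 1 (*advance*) costs $\gamma^ig_i$ and leads to $i-1$.
- Each of the other $m-1$ actions at $i$ (*exit*) costs 0. It leads to the hub with probability $\gamma^{i-1}$, and otherwise to the sink.
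- The hub has one action, of cost 0. It leads to $i$ with probability $\nu_i\gamma^{N-i}$, and with the remaining probability to the sink.

For a policy $\pi$, define $y_0=0$, and let $y_i=g_i+y_{i-1}$ if $\pi$ advances at $i$, and $y_i=0$ if it exits. Substitution in the evaluation equations gives
$$V^\pi(i)=\gamma^i(\kappa Y+y_i)\quad(0\le i\le L),\qquad Y=\sum_{j=1}^L\nu_jy_j,\qquad\kappa=\frac{\gamma^{N+1}}{1-\gamma^{N+1}}.\tag{5}$$

The *level* of $\pi$ is the largest $\ell$ such that $\pi$ advances at all of $1,\dots,\ell$. We have $-N\le y_i<0$ for $1\le i\le\ell$, and $y_i\ge0$ for $i>\ell$. Call $\pi$ *clean* if it exits at every trap state above its level.

If $\pi$ is clean, then $y_i=0$ for $i>\ell$. By (5), its values at $0,\dots,L$ are nonpositive, depend only on the level, and strictly decrease as the level increases.

If $\pi$ is not clean, then $y_i\ge1$ for some $i>\ell$, so $Y\ge\nu_i-N\sum_{j<i}\nu_j>0$. Since $Y$ does not depend on $\gamma$, we can choose $\gamma$ so close to 1 that $\kappa Y>N$ for all such policies. Their values at $0,\dots,L$ are then positive.

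The unique optimal policy is therefore the one of level $L$. Start ANT-PI with an elite that exits everywhere. At every state in $\{1,\dots,L\}$, policy switching then copies a clean policy of the highest level present. Consequently the elite is always clean, and its level is the highest level of any clean policy seen so far.

Let $S_i$ be the set of clean policies of level at least $i$. From the second iteration on, an ant is rewarded if and only if its policy lies in $S_\ell$, where $\ell$ is the level of the elite. This holds for every positive $\delta$.

### 4.2 Premature convergence

In the rest of the paper, $m,n,w,\mu$ may depend on $N$, and limits are taken as $N\to\infty$.

**Theorem 4.1** *Fix $\epsilon>0$. Assume that $m\le N$, that $\ln n=o(\sqrt N)$, and that*

(i) $\mu\ge(1+\epsilon)\dfrac{\ln(1+w)}{N(m-1)}$,

(ii) $mb_1=\dfrac{m\mu}{w(1-\mu)}\to0$,

(iii) $\mu Nm/\ln m\to\infty$.

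*Then, for a suitable $\eta=\eta(\epsilon)$, ANT-PI fails with probability tending to 1 on the MDP and initial elite of Subsection 4.1.*

**Proof:** Choose $\eta$ so small that
$$\frac{1+\eta}{(1-\eta)(1+\epsilon)}<1-4\eta.\tag{6}$$
Implicit constants may depend on $\eta$. Let $\ell_k$ and $\rho_k$ be the level of the elite and the sampling distribution after the $k$th update. Neither changes between updates. Write $\Pr_k$ for probability conditional on the history through that update.

We begin with two estimates, valid for $k\ge1$. The ants of the next update are $n$ independent draws from $\rho_k$, conditioned on at least one lying in $S_{\ell_k}$. Hence, for $\ell_k\le i\le L$ and $j\ge1$,
$$\Pr\nolimits_k(\ell_{k+1}\ge i+j)\le\frac{n\rho_k(S_{i+j})}{1-(1-\rho_k(S_i))^n}\le\big(1+n\rho_k(S_i)\big)\frac{\rho_k(S_{i+j})}{\rho_k(S_i)},\tag{7}$$
where we used $(1-s)^n\le1/(1+ns)$. Next, if $i>\max\{\ell_k,c\}$, then advancing at $i$ can have been rewarded only in the first update. So $u(i,1)\le1+mb_1$, and (1) gives
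$$\frac{\rho_k(i,1)}{1-\rho_k(i,1)}\le q_k:=\frac{1+mb_1}{m(1+b_k)-1-mb_1}.\tag{8}$$
Let $k_1$ be the first $k$ with $mb_k\ge\eta$.

*Step 1: with probability tending to 1, $\ell_{k_1}<c$.*

Let $1\le k<k_1$ and write $r_v=\rho_k(v,1)$. By (1), $r_v\le r:=(1+\eta)/m<0.55$. Suppose $\ell_k<c-d$. Put $i=\max\{\ell_k,d\}$, take $j\ge1$ with $i+j\le c-d$, and let $U=\prod_{v>c}(1-r_v)$. A policy that exits at all trap states is clean, so $\rho_k(S_i)\ge r_1\cdots r_iU$. Separating the levels at most $c$ from those above $c$, and using (8), we get
$$\rho_k(S_{i+j})\le r_1\cdots r_{i+j}\,U+r_1\cdots r_c\,U\sum_{v=1}^dq_k^v .$$
Since $q_k\le1+mb_1=1+o(1)$, the last sum is at most $e^{o(N)}$. Thus $\rho_k(S_{i+j})/\rho_k(S_i)\le r^j(1+r^de^{o(N)})$. Also $n\rho_k(S_i)\le nr^d=o(1)$.

Define the truncated level $\bar\ell_k=\min\{\max\{\ell_k,d\},c-d\}$. By (7), uniformly in $1\le k<k_1$ and $j\ge1$,
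$$\Pr\nolimits_k(\bar\ell_{k+1}-\bar\ell_k\ge j)\le(1+o(1))\,r^j .$$
Each increment therefore has conditional second moment $O(1/m)$, and conditional mean at most
$$(1+o(1))\frac r{1-r}\le(1+o(1))\frac{1+\eta}{(1-\eta)(m-1)} .$$
Since $b_{k_1-1}<1$, condition (i) bounds the number of increments by $k_1-1\le\ln(1+w)/\mu\le N(m-1)/(1+\epsilon)$. By (6), their conditional means sum to at most $(1-4\eta)N$ for large $N$. The martingale of centered increments has variance $O(N)$. Finally, $\bar\ell_1=d$ with probability at least $1-n2^{-d}$. By Chebyshev's inequality, with probability tending to 1,
$$\bar\ell_{k_1}\le(1-3\eta+o(1))N<c-d,$$
which proves the claim of Step 1.

For $k\ge k_1$, let $i_k=\max\{\ell_k,c\}$ and $D_k=i_{k+1}-i_k$.

*Step 2: with probability tending to 1, $\sum_{k\ge k_1}D_k<d$.*

For $i_k\le v<L$, the probability of being clean of level exactly $v+1$ is at most $q_k$ times the probability of being clean of level exactly $v$, by (8). Hence $\rho_k(S_{i_k+j})\le q_k^j\rho_k(S_{i_k})$. Writing $\sigma_k=\rho_k(S_{i_k})$, we obtain from (7)
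$$\Pr\nolimits_k(D_k\ge j)\le(1+n\sigma_k)\,q_k^j.\tag{9}$$

For large $N$ and $k\ge k_1$, condition (ii) gives $q_k\le\bar q:=1/(1+\eta/2)$ and $q_k\le6/(m(1+b_k))$. As $b_{k_1+j}\ge(\eta/m)(1-\mu)^{-j}$, it follows that
$$q_{k_1+j}\le6\min\Big\{\frac1m,\frac{(1-\mu)^j}{\eta}\Big\},\qquad\sum_{k\ge k_1}q_k=O\Big(\frac{\ln m}{m\mu}\Big)=o(N),\tag{10}$$
where the last equality is (iii).

Put $\Lambda=\ln(nN)$, $k_2=k_1+\lceil4\Lambda/\mu\rceil$, and $B=\lceil4\Lambda/\ln(1/\bar q)\rceil$. Note that $1/\mu\le2N^2$ by (i). By (9) and (10),
$$\Pr(D_k>0\text{ for some }k\ge k_2)\le\frac{12\,n\,e^{-4\Lambda}}{\eta\mu}=o(1),$$
$$\Pr(D_k\ge B\text{ for some }k_1\le k<k_2)\le2n(k_2-k_1)e^{-4\Lambda}=o(1).$$

Call an index $k$ *crowded* if $n\sigma_k>1$. By (9) and (10), the sum of $D_k$ over the indices that are not crowded has mean at most $2(1-\bar q)^{-1}\sum_{k\ge k_1}q_k=o(N)$. It is thus smaller than $d/2$ with probability tending to 1.

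To bound the contribution of the crowded indices, divide $[k_1,k_2)$ into $O(\Lambda)$ intervals, each with at most $\lceil1/(4\mu)\rceil$ indices. Consider an interval starting at $k'$, and an index $k$ in it with $i_k-i_{k'}\ge B$. Each state $v$ with $i_{k'}<v\le i_k$ had $\rho_{k'}(v,1)\le\frac12$, by (8). An update raises this probability by at most $\mu$, so $\rho_k(v,1)\le\frac34\le\bar q$. Every policy in $S_{i_k}$ advances at all these states. Hence $n\sigma_k\le n\bar q^B\le1$, and $k$ is not crowded.

So, within an interval, crowded indices occur only before $i_k$ has risen by $B$. Outside the two exceptional events above, they contribute at most $2B$ per interval and nothing from $k_2$ on. Their total is $O(\Lambda^2)=o(N)$, which completes Step 2.

The two steps show that, with probability tending to 1, $\ell_k<c+d=L$ for all $k$. Such a run fails. ∎

### 4.3 The threshold

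Let $f_N$ be the supremum of the failure probability over all MDPs with $N$ states and at most $m$ actions per state, all discount factors, all positive $\delta$, and all initial elites.

**Theorem 4.2** *Consider ANT-PI as initialized in [2], that is, with $w=N$. Fix $\epsilon\in(0,1)$, assume $\ln m=o(\ln N)$, and let $\mu^*=\ln N/(N(m-1))$.*

1. *There is $\zeta=\zeta(\epsilon)>0$ such that, for all large $N$, all $\mu\le(1-\epsilon)\mu^*$, and all $n\ge1$, we have $f_N\le e^{-\zeta N}$.*
2. *If $(1+\epsilon)\mu^*\le\mu\le1-\epsilon$ and $\ln n=o(\sqrt N)$, then $f_N\to1$.*

**Proof:** For the first assertion, take $K=\lceil(1+\epsilon/2)N(m-1)\rceil$. For large $N$ we have $-K\ln(1-\mu)\le(1-\epsilon/2)\ln N$. Hence $b_K\le N^{-\epsilon/2}$ and $mb_K\to0$.

Apply Theorem 3.1 with $p=1/(m(1+b_K))$ and $\alpha=\beta/\ln m$, where $\beta>0$ is a constant. The first factor of (4) is $e^{(\beta+o(1))N}$. Since $p^\alpha\le e^{-\beta}$, concavity of the logarithm gives
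$$\ln\frac1\theta=\ln\Big(1+\frac{1-p^\alpha}{m-1+mb_K}\Big)\ge\frac{\ln(2-e^{-\beta})}{m-1+mb_K}.$$
So (4) is at most
$$\exp\Big(N\big[\beta-(1+\epsilon/2)\ln(2-e^{-\beta})+o(1)\big]\Big).$$
As $\ln(2-e^{-\beta})=\beta+O(\beta^2)$, a sufficiently small $\beta$ proves the assertion.

The second assertion is Theorem 4.1 with $\epsilon/2$ in place of $\epsilon$. Condition (i) holds for large $N$, condition (ii) follows from $mb_1\le m/(\epsilon N)$, and condition (iii) follows from $\ln m=o(\ln N)$. ∎

For the other natural initialization, Corollary 3.1 and Theorem 4.1 immediately give the order of the threshold.

**Corollary 4.1** *Let $w=1$ and let $m$ be fixed. If $\mu\le1/(10m^2N)$, then $f_N\le e^{-N}$ for every $n$. If $\mu\to0$, $\mu N\to\infty$, and $\ln n=o(\sqrt N)$, then $f_N\to1$.*

## 5 Complexity issue

Below the threshold, the elite becomes optimal within $O(Nm)$ updates with high probability. This is not a bound on the running time, since updates may be rare. In fact, the same proof shows that in this range the ants find an optimal policy hardly faster than uniform sampling does, on *every* MDP.

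**Corollary 5.1** *Under the hypotheses of Theorem 4.2(1), consider any MDP with a unique optimal policy. The probability that some ant draws this policy in the first $t$ iterations is at most*
$$\frac{nt\,e^{o(N)}}{|\Pi|}+e^{-\zeta N}.$$

**Proof:** Take $K$ as in the proof of Theorem 4.2. Except with probability $e^{-\zeta N}$, the elite is optimal after $K$ updates, and then the next update requires an optimal ant. So the first optimal ant is drawn when at most $K$ updates have taken place. At any such time, (1) bounds the probability of each policy by $(1+mb_K)^N/|\Pi|=e^{o(N)}/|\Pi|$. A union bound over the $nt$ ants finishes the proof. ∎

Policy switching may assemble an optimal elite long before any ant draws it. Corollary 5.1 shows that, in the range where ANT-PI is reliable on all MDPs, this is the only way it can gain an exponential factor over uniform sampling.

## 6 Concluding Remarks

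The MDPs of Section 4 have a discount factor exponentially close to 1. This makes all states agree on which ant is best among the clean ones, and prevents policy switching from extracting anything from the others. The convergence bounds hold at every discount factor, but the threshold for a *fixed* discount factor may be larger than $\mu^*$, and we have not determined it.

Two other ranges remain open. When $m$ is a power of $N$, Corollary 3.1 still gives an inverse-polynomial evaporation factor, but we have no matching failure result. We also do not know how large the colony must be to move the threshold, beyond the fact that $e^{o(\sqrt N)}$ ants do not.
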